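# A Short Proof of Strong Convergence for Mixed Equilibrium Problems and Demicontractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Wu studied an iteration for a strongly monotone, Lipschitz variational inequality whose constraint set is assumed nonempty. This set consists of the solutions of a mixed equilibrium problem that are also fixed by a demiclosed demicontractive mapping. They proved strong convergence when the resolvent is firmly nonexpansive, the step sizes vanish but are not summable, and the relaxation parameters lie in a suitable interval. We give a short proof of their full theorem, with a larger interval. The proof needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $\varphi:H\to\mathbb R$ and a bifunction $\Theta:H\times H\to\mathbb R$ vanishing on the diagonal, the mixed equilibrium problem asks for $x\in C$ with

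$$\Theta(x,y)+\varphi(y)-\varphi(x)\ge 0\qquad\forall y\in C. \tag{MEP}$$

We write $\Omega$ for its solution set.

For $\varphi=0$, Combettes and Hirstoaga [1] approximated solutions by means of resolvents. S. Takahashi and W. Takahashi [2] added a fixed point constraint for a nonexpansive mapping, using parameter sequences of bounded variation. Ceng and Yao [3] treated the mixed problem with a generalized resolvent $S_r$. Yao, Liou and Wu [4] then considered the scheme

$$z_n=S_rx_n,\qquad y_n=z_n-\lambda_nAz_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nTy_n,$$

where $T$ is demiclosed and demicontractive, and $A$ is Lipschitz and strongly monotone. Their strong convergence theorem [4, Theorem 3.2], restated in Corollary 3.4 below, needs no bounded variation condition.

The arguments we know for results of this kind first bound the whole sequence of iterates. They then deal with the fact that the distance to the solution need not decrease, in one of three ways.

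1. The proof in [4] separates a monotone case from a nonmonotone one, and handles the latter with Maingé's last-increase index [5]. The sequence lemmas of Saejung and Yotkaew [6] and He and Yang [7] package this case analysis. General theorems for sequences of quasi-nonexpansive mappings, as in Aoyama and Kohsaka [8], likewise permit short deductions (compare [9]), with the work done in the quoted theorem.

2. Under a regularity assumption, or in finite dimensions, one first shows that the distance to the constraint set tends to zero. See [10, Theorem 2.17] and, for Halpern's iteration, [11, Section 3.1].

3. One keeps the negative residual terms, divided by the step size, in the perturbation term of Xu's lemma [12]. One shows that this term has a finite upper limit, and examines a subsequence attaining it. We recall this device from [13, 14] and make no claim about its first appearance.

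This suggests two questions.

**Questions.**

1. Can boundedness and convergence be obtained from a single estimate, without the case analysis or a lemma that replaces it?
2. Which of the hypotheses on the equilibrium data in [4] does convergence require?

We answer both. Our argument is closest to the third approach, and the idea of keeping the residuals comes from there. The additional point is to keep part of the strong monotonicity term as well. The iterates are then automatically bounded along the indices at which the desired contraction is in doubt, and those are the only indices at which a bound is needed. The equilibrium data enter only through the firm nonexpansiveness of $S_r$, which is an explicit hypothesis in [4].

## 2. Preliminaries

A mapping $T:H\to H$ is *$k$-demicontractive*, where $0\le k<1$, if $\|Tu-q\|^2\le\|u-q\|^2+k\|u-Tu\|^2$ for all $u\in H$ and $q\in\operatorname{Fix}(T)$. Expanding the square turns this into

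$$\langle u-Tu,\,u-q\rangle\ge\frac{1-k}{2}\|u-Tu\|^2. \tag{2.1}$$

It is *demiclosed* if $u_n\rightharpoonup w$ and $u_n-Tu_n\to0$ imply $Tw=w$. Here $\rightharpoonup$ denotes weak convergence.

A mapping $S:H\to H$ is *firmly nonexpansive* if $\|Su-Sv\|^2\le\langle Su-Sv,u-v\rangle$ for all $u,v$, or equivalently

$$\langle Su-Sv,\,(u-Su)-(v-Sv)\rangle\ge0. \tag{2.2}$$

In particular,

$$\langle Su-q,\,u-Su\rangle\ge0\qquad(u\in H,\ q\in\operatorname{Fix}(S)). \tag{2.3}$$

A mapping $A:H\to H$ is *$\delta$-strongly monotone*, where $\delta>0$, if $\langle Au-Av,u-v\rangle\ge\delta\|u-v\|^2$ for all $u,v$. We seek

$$x^*\in F:=\operatorname{Fix}(T)\cap\Omega\quad\text{with}\quad\langle Ax^*,w-x^*\rangle\ge0\quad\forall w\in F. \tag{2.4}$$

Fix $r>0$, a differentiable function $K:H\to\mathbb R$ and a mapping $\eta:H\times H\to H$. The *auxiliary problem* at $x\in H$ asks for $y\in C$ with

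$$\Theta(y,z)+\varphi(z)-\varphi(y)+\frac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0\qquad\forall z\in C. \tag{2.5}$$

The hypothesis of [4] that the resolvent is a firmly nonexpansive mapping reads as follows.

**(S)** For each $x\in H$, problem (2.5) has exactly one solution $S_rx$, and $S_r$ is firmly nonexpansive.

The facts in the next lemma are standard (see [15]; part (ii) is a case of Browder's demiclosedness principle). We include their proofs.

**Lemma 2.1.** *Assume* (S). *Then:*

(i) $\operatorname{Fix}(S_r)=\Omega$;

(ii) *$S_r$ is demiclosed;*

(iii) *if $T$ is $k$-demicontractive, $F\ne\emptyset$, and $A$ is $L$-Lipschitz and $\delta$-strongly monotone, then* (2.4) *has exactly one solution.*

*Proof.* (i) For $y=x$, the last term of (2.5) vanishes and (MEP) remains.

(ii) If $u_n\rightharpoonup w$ and $u_n-S_ru_n\to0$, then $S_ru_n\rightharpoonup w$. Passing to the limit in (2.2) with $u=u_n$ and $v=w$ gives $-\|w-S_rw\|^2\ge0$.

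(iii) A point $q$ lies in $F$ exactly when it satisfies the inequalities (2.1) and (2.3), with $S=S_r$, for every $u$. For sufficiency, take $u=q$. These inequalities are continuous and affine in $q$, so $F$ is closed and convex. Let $P_F$ be the metric projection onto $F$. The solutions of (2.4) are the fixed points of $P_F(I-\delta L^{-2}A)$, which is a contraction with constant $\sqrt{1-\delta^2/L^2}$. Banach's theorem applies. ∎

## 3. Main Results

**Algorithm 3.1** ([4]). Starting from any $x_0\in H$, set

$$z_n=S_rx_n,\qquad y_n=z_n-\lambda_nAz_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nTy_n. \tag{3.1}$$

**Theorem 3.2.** *Assume* (S). *Let $A:H\to H$ be $L$-Lipschitz and $\delta$-strongly monotone. Let $T:H\to H$ be demiclosed and $k$-demicontractive, with $F\neq\emptyset$. Suppose that, for some $\gamma>0$,*

$$\gamma\le\alpha_n\le1-k-\gamma,\qquad\lambda_n\ge0,\qquad\lambda_n\to0,\qquad\sum_n\lambda_n=\infty.$$

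*Then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to the solution $x^*$ of* (2.4).

*Proof.* Put

$$d_n=\|z_n-x^*\|^2,\qquad R_n=\|x_{n+1}-S_rx_{n+1}\|^2+\gamma^2\|y_n-Ty_n\|^2.$$

Expand the squares and use, in turn, (2.3), (2.1) and strong monotonicity:

$$
\begin{aligned}
d_{n+1}&\le\|x_{n+1}-x^*\|^2-\|x_{n+1}-S_rx_{n+1}\|^2,\\
\|x_{n+1}-x^*\|^2&\le\|y_n-x^*\|^2-\alpha_n(1-k-\alpha_n)\|y_n-Ty_n\|^2,\\
\|y_n-x^*\|^2&\le(1-2\delta\lambda_n)d_n-2\lambda_n\langle Ax^*,z_n-x^*\rangle+\lambda_n^2\|Az_n\|^2.
\end{aligned}\tag{3.2}
$$

Fix $\varepsilon>0$. Since $\lambda_n\to0$, for all large $n$ we have $\delta\lambda_n<1$ and

$$\lambda_n\|Az_n\|^2\le2\lambda_nL^2d_n+2\lambda_n\|Ax^*\|^2\le\frac\delta2(d_n+\varepsilon).$$

For such $n$, adding the inequalities (3.2) and using $\alpha_n(1-k-\alpha_n)\ge\gamma^2$ gives

$$d_{n+1}-\varepsilon\le(1-\delta\lambda_n)(d_n-\varepsilon)-E_n, \tag{3.3}$$

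where

$$E_n=R_n+\lambda_n\Big[\frac\delta2(d_n+\varepsilon)+2\langle Ax^*,z_n-x^*\rangle\Big].$$

*We claim that $E_n\ge0$ for all large $n$.* Suppose instead that $E_n<0$ on an infinite set $J$. For $n\in J$ the bracket is negative, so

$$\frac\delta4(d_n+\varepsilon)<\langle Ax^*,x^*-z_n\rangle\le\|Ax^*\|\sqrt{d_n}. \tag{3.4}$$

Hence $\{z_n\}_{n\in J}$ is bounded, and after thinning $J$ we may assume that $z_n\rightharpoonup w$ along $J$. From $E_n<0$ we also get $R_n\le2\lambda_n\|Ax^*\|\sqrt{d_n}\to0$ along $J$. Therefore, along $J$,

$$y_n=z_n-\lambda_nAz_n\rightharpoonup w,\qquad x_{n+1}=y_n-\alpha_n(y_n-Ty_n)\rightharpoonup w.$$

As $T$ and $S_r$ are demiclosed, $R_n\to0$ yields $w\in F$. But (3.4) gives $\langle Ax^*,x^*-w\rangle\ge\delta\varepsilon/4>0$, contrary to (2.4). This proves the claim.

We may thus drop $E_n$ from (3.3) from some index $N$ on. Iterating,

$$d_n-\varepsilon\le(d_N-\varepsilon)\prod_{j=N}^{n-1}(1-\delta\lambda_j)\qquad(n>N).$$

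The product tends to $0$ because $\sum_j\lambda_j=\infty$. So $\limsup_n d_n\le\varepsilon$ for every $\varepsilon>0$, that is, $z_n\to x^*$. Then $y_n=z_n-\lambda_nAz_n\to x^*$, and the second line of (3.2) gives $x_n\to x^*$. ∎

**Remark 3.3.** Strong monotonicity supplies a gain of $2\delta\lambda_nd_n$ in (3.2). Half of it produces the contraction factor in (3.3), and a quarter absorbs the growth of $A$. The last quarter stays in $E_n$ and yields (3.4), which replaces the usual proof that the whole sequence is bounded.

To recover the theorem of [4], we list its assumptions on the equilibrium data.

**(E1)** $\varphi$ is convex and lower semicontinuous. The bifunction $\Theta$ satisfies $\Theta(u,v)+\Theta(v,u)\le0$, is concave and upper semicontinuous in its first variable, and is convex in its second.

**(E2)** $\eta(u,v)=-\eta(v,u)$ and $\|\eta(u,v)\|\le\ell\|u-v\|$ for some $\ell>0$. Moreover, $\eta$ is affine in its first variable and sequentially weak-to-weak continuous in its second.

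**(E3)** $K(v)-K(u)-\langle K'(u),\eta(v,u)\rangle\ge\frac\sigma2\|u-v\|^2$ for all $u,v\in H$. The derivative $K'$ is sequentially weak-to-strong continuous and $\nu$-Lipschitz, with $\sigma\ge\ell\nu>0$.

**(E4)** For each $x$ there is $z_x$ such that the left side of (2.5), with $z=z_x$, is negative for all $y$ outside some bounded set.

**Corollary 3.4** ([4, Theorem 3.2]). *Assume* (E1)–(E4) *and* (S). *Let $A$, $T$ and $\{\lambda_n\}$ be as in Theorem 3.2, and let $\alpha_n\in[\gamma,(1-k)/2]$ for some $\gamma>0$. Then the three sequences in* (3.1) *converge strongly to the solution of* (2.4).

*Proof.* Since $\gamma\le(1-k)/2$, we have $(1-k)/2\le1-k-\gamma$. Apply Theorem 3.2. ∎

The theorem in [4] is stated on $H$, although its algorithm mentions $C$. Corollary 3.4 covers both $C=H$ and general $C$.

The proof of that theorem is now complete, and (E1)–(E4) were not used. In [4] they also serve, through a lemma quoted from earlier work (see [3]), to make $S_r$ well defined. The following independent supplement supplies that fact too, and shows that (S) can be deleted from Corollary 3.4.

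**Proposition 3.5.** *Conditions* (E1)–(E3) *imply* (S). *They also force $H$ to be finite-dimensional.*

*Proof.* Add the inequality in (E3) to its copy with $u$ and $v$ exchanged. This gives

$$\sigma\|u-v\|^2\le\langle K'(u)-K'(v),\eta(u,v)\rangle\le\ell\nu\|u-v\|^2\le\sigma\|u-v\|^2.$$

So equality holds in the Cauchy–Schwarz inequality and in both Lipschitz bounds:

$$\|K'(u)-K'(v)\|=\nu\|u-v\|,\qquad\eta(u,v)=\frac\ell\nu\big(K'(u)-K'(v)\big). \tag{3.5}$$

An infinite orthonormal sequence would satisfy $e_n\rightharpoonup0$ and $\|K'(e_n)-K'(0)\|=\nu$, contrary to (E3). Hence $\dim H<\infty$.

By (3.5) and polarization, the left side of (2.5) equals

$$g_x(y,z)=\Theta(y,z)+\varphi(z)-\varphi(y)+\frac{\ell\nu}{r}\langle y-x,z-y\rangle.$$

This defines an ordinary equilibrium resolvent, and we argue in the usual way (compare [1]). Suppose $y$ and $y'$ solve (2.5) at $x$ and $x'$. Adding $g_x(y,y')\ge0$ to $g_{x'}(y',y)\ge0$ gives $\|y-y'\|^2\le\langle y-y',x-x'\rangle$. This proves uniqueness and firm nonexpansiveness.

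For existence we use Fan's lemma [16, Lemma 1]: closed sets $G(z)\subset H$, $z\in C$, have a common point if one of them is compact and $\operatorname{conv}\{z_1,\dots,z_m\}\subset\bigcup_iG(z_i)$ for all $z_1,\dots,z_m\in C$.

Take $G(z)=\{y\in C:g_x(y,z)\ge0\}$. These sets are closed because $g_x(\cdot,z)$ is upper semicontinuous. The covering condition holds because $g_x(y,\cdot)$ is convex and $g_x(y,y)=0$. Finally,

$$g_x(y,z)\le\varphi(z)-\big[\Theta(z,y)+\varphi(y)\big]+\frac{\ell\nu}{r}\langle y-x,z-y\rangle.$$

The bracket is a finite convex function of $y$ on a finite-dimensional space, so it has an affine minorant. Thus $g_x(y,z)\to-\infty$ as $\|y\|\to\infty$, and $G(z)$ is compact. A common point of the sets $G(z)$ solves (2.5). ∎

**Remark 3.6.** Theorem 3.2 and its proof involve no restriction on the dimension. For example, (S) holds in every Hilbert space when $K=\frac12\|\cdot\|^2$, $\eta(u,v)=u-v$, $\Theta=0$, and $\varphi$ is convex and lower semicontinuous. In that case $S_r$ is the proximal mapping of the sum of $r\varphi$ and the indicator function of $C$.
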